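# Exact convergence rate of Bayesian tensor estimators: No prior removes the logarithm without knowing the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian estimators of a low-rank tensor are known to predict at the optimal rate, up to a logarithmic factor, with no strong convexity condition on the design. In this paper, we determine whether that factor is real. We show that it cannot be removed by any prior that is chosen before the design. This holds already for matrix and tensor completion, for both in-sample and out-of-sample accuracy. We also find the exact dependence on the condition number $\kappa$ of the design. Rank-penalized least squares loses nothing, the best prior loses a factor of order $\log\kappa$, and every fixed convex penalty loses a factor of order at least $\kappa$, until the rate of ordinary least squares is reached. The logarithm disappears if the prior may depend on the design, or if the posterior is cooled to a temperature of order $1/\log\kappa$.

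## 1 Introduction

Low-rank tensors describe interactions among several sources of data, as in recommendation, multi-task learning and spatio-temporal analysis. A tensor of order $K$, side length $M$ and CP-rank $d$ has $M^K$ entries but at most $KdM$ parameters. One therefore hopes for a prediction error of order $dM/n$ from $n$ observations. In applications the observations are unevenly spread, so this should hold for every design.

Convex regularization reaches fast rates under restricted strong convexity (Tomioka et al., 2011; Negahban et al., 2012). Suzuki (2014) showed that a Bayes estimator needs no such condition. One Gaussian prior on the factors, fixed in advance, gives the rate $dM/n$ times a logarithmic factor on all normalized designs. The logarithm was not visible in his simulations, and he left open whether it can be removed.

The question we address is what the best possible prior can do. We allow every probability measure on tensors. It may be hierarchical, it need not be supported on low-rank tensors, and it may depend on the sample size and on the true rank. We only require that it is chosen before the design. Roughly speaking, we prove that in tensor completion
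$$
\inf_{\text{prior}}\ \sup_{\text{design},\,A^*}\mathrm E\|\hat A-A^*\|_n^2\asymp\frac{dM\log n}{n},
\qquad
\sup_{\text{design}}\ \inf_{\text{prior}}\ \sup_{A^*}\mathrm E\|\hat A-A^*\|_n^2\asymp\frac{dM}{n},
$$
where $\hat A$ is the posterior mean and $A^*$ is the true tensor. Our analysis has the following further consequences.

- The lower bound also holds out of sample, for matrices, and for tempered posteriors of any fixed temperature.
- Every Bayes estimator does depend on strong convexity. On designs with condition number $\kappa$, the optimal loss is a factor of order $\log\kappa$. For large enough $\kappa$, no prior improves on the order of ordinary least squares. The lower bound applies to sparse regression as well.
- Every convex penalty chosen before the design loses a factor of order at least $\kappa$, even if its weight is tuned to the design. Thus the advantage of the Bayes estimator holds against all such penalties.
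- Cooling the posterior of the Gaussian factor prior removes the logarithm and keeps the adaptivity to the rank.

To our knowledge, these are the first lower bounds for low-rank prediction that separate all such priors from the minimax rate.

## 2 Problem Settings

We fix $K\ge2$ and consider tensors in $\mathbb R^{M\times\dots\times M}$, with $M\ge 2$ and $p=M^K$ entries. We observe
$$
Y_i=\langle A^*,X_i\rangle+\epsilon_i\qquad(i=1,\dots,n),
$$
where the $\epsilon_i$ are independent $N(0,1)$. The sequence $(X_i)_{i\le n}$ is the *design*. We write $[k]=\{1,\dots,k\}$, and $\|A\|_1$, $\|A\|_2$ for the entrywise norms.

Let $\mathcal K_d$ be the set of tensors of CP-rank at most $d$, that is, those of the form
$$
A_{j_1,\dots,j_K}=\sum_{r=1}^dU^{(1)}_{r,j_1}\cdots U^{(K)}_{r,j_K},\qquad U^{(k)}\in\mathbb R^{d\times M}.
$$
Let $\mathcal A_d\subset\mathcal K_d$ consist of those that have such a decomposition with $\|U^{(k)}_{:,j}\|_2\le1$ for all $j,k$. This is the bounded max-norm condition of Suzuki (2014).

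The in-sample and out-of-sample accuracies are measured by
$$
\|A\|_n^2=\frac1n\sum_{i=1}^n\langle X_i,A\rangle^2,\qquad
\|A\|_{L_2(P)}^2=\mathrm E_{X\sim P}\langle X,A\rangle^2 .
$$
In the first case the design is fixed. In the second it is an i.i.d. sample from $P$.

**Example 1 (Tensor completion).** In a *completion design*, each $X_i$ is the indicator of one entry, or is zero. Entries may be repeated. A zero input is a lost observation, so this means that at most $n$ noisy entries are seen. A *completion distribution* is a law $P$ on these inputs.

**Example 2 (Bounded condition number).** For $n\ge p$ and $\kappa\ge1$, let $\mathcal X_\kappa$ be the set of designs with
$$
\|A\|_2^2\le n\|A\|_n^2\le\kappa\|A\|_2^2\quad\text{for all }A .
$$
Since $\mathcal K_d$ is a cone, any other known overall scale gives the same problem.

## 3 Bayesian tensor estimators

A *prior* is any probability measure $\Pi$ on tensors. Its posterior at temperature $T>0$, and the posterior mean, are
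$$
\Pi(\mathrm dB\mid Y)\propto\exp\Big\{-\frac1{2T}\sum_{i=1}^n(Y_i-\langle B,X_i\rangle)^2\Big\}\Pi(\mathrm dB),
\qquad
\hat A=\int B\,\Pi(\mathrm dB\mid Y).
$$
The ordinary posterior has $T=1$. The fitted values $\langle\hat A,X_i\rangle$ are always defined. Out of sample, we count the error as infinite if the required means do not exist.

Our lower bounds concern $\hat A$, and our upper bounds concern the whole posterior. By Jensen's inequality, each is the stronger of the two possible statements.

The *Gaussian factor prior* (Xiong et al., 2010; Suzuki, 2014) first draws a rank $j\le d_{\max}$ with probability $\pi(j)\propto\xi^{jKM}$. It then draws independent $N(0,1/j)$ entries for $U^{(1)},\dots,U^{(K)}\in\mathbb R^{j\times M}$. We denote this conditional law by $\pi(\cdot\mid j)$. We take $\xi=\xi_0^{1/T}$, where $\xi_0\in(0,1)$ is a constant that depends only on $K$ and is fixed in Appendix D.

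## 4 Convergence rate analysis

We use two assumptions. Constants $c,C$ depend only on $K$ unless we say otherwise.

**Assumption 1.** $\|X_i\|_1\le1$ for all $i$.

**Assumption 2.** For a fixed $\delta\in(0,1/2)$, we have $3\le d\le M^{1-\delta}$ and $d^2M^{1+\delta}\le n\le M^{1/\delta}$.

Completion designs satisfy Assumption 1. Assumption 2 allows $n$ to be far smaller than $p$. The following lemma gives the benchmark.

**Lemma 1.** *Least squares with a penalty $CM\operatorname{rank}(A)$ gives an estimator $\tilde A$ with $\mathrm E\|\tilde A-A^*\|_n^2\le C'dM/n$ for every design, every $d$ and every $A^*\in\mathcal K_d$.*

The proof is given in Appendix D. Under Assumption 2, this is the minimax order on $\mathcal A_d$ over completion designs. Indeed, spreading the observations over the fibers $(\cdot,j,\dots,j)$, $j\le d$, gives a normal means problem with $dM$ coordinates in $[-d^{-1/2},d^{-1/2}]$.

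### 4.1 In-sample predictive accuracy

Our main result is that no prior reaches this benchmark.

**Theorem 1.** *Fix $T>0$ and suppose Assumption 2 holds. There are $c,M_0>0$, depending only on $K,\delta,T$, such that the following holds for $M\ge M_0$. For every prior there are a completion design and a tensor $A^*\in\mathcal A_d$ with*
$$
\mathrm E\|\hat A-A^*\|_n^2\ \ge\ c\,\frac{dM\log n}{n}.
$$

The proof is given in Appendix A. The designs in the proof are close to one another. One samples a fixed set of entries uniformly, and the others add to it a polynomially small fraction of extra observations. So the conclusion persists even if the prior knows all but this small part of the design.

The mechanism is as follows. A prior that does well at $A^*=0$ on the uniform design has a posterior that is very concentrated near zero. We choose a low-rank truth and place the extra observations on entries where it nearly vanishes. The signs on those entries carry order $dM\log n$ bits that no tensor chosen in advance can guess. The truth is strong enough that missing it costs order $dM\log n$, but too weak to overcome the mass near zero.

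The next theorem gives the matching upper bound and a remedy.

**Theorem 2.** *Suppose Assumption 1 holds, $0<T\le1$, and $A^*\in\mathcal A_d$ with $d\le d_{\max}$. The Gaussian factor prior satisfies*
$$
\mathrm E\int\|B-A^*\|_n^2\,\Pi(\mathrm dB\mid Y)\le C\,\frac{dM}{n}\,(1+T\log n).
$$

The proof is given in Appendix D. For $T=1$, Theorems 1 and 2 show that the Gaussian factor prior is optimal among all priors chosen before the design, logarithm included. For $T=1/\log(en)$, it attains the minimax rate without knowledge of $d$. Cooling leaves the conditional law of each factor Gaussian.

The ordinary posterior pays the logarithm only on exceptional tensors.

**Proposition 1.** *Let $T=1$ and use the Gaussian factor prior. Let the factors of $A^*$ have $d\le d_{\max}$ components and any law $\nu$. Then, for every fixed design,*
$$
\mathrm E_\nu\mathrm E\int\|B-A^*\|_n^2\,\Pi(\mathrm dB\mid Y)\le\frac Cn\Big\{dM+\mathrm{KL}\big(\nu\,\|\,\pi(\cdot\mid d)\big)\Big\}.
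$$

For fixed $d$ and i.i.d. uniform factor entries, the divergence is $O(M)$. This agrees with the absence of a logarithm in the simulations of Suzuki (2014), which generate the truth in this way.

### 4.2 Out-of-sample predictive accuracy

The lower bound carries over to random designs.

**Theorem 3.** *Under the conditions of Theorem 1, for every prior there are a completion distribution $P$ and a tensor $A^*\in\mathcal A_d$ with*
$$
\mathrm E\|\hat A-A^*\|_{L_2(P)}^2\ \ge\ c\,\frac{dM\log n}{n}.
$$

The proof is given in Appendix A. Rejecting posterior samples with a large infinity norm or max-norm amounts to truncating the prior. Hence Theorem 3 covers both rejection schemes of Suzuki (2014), and shows that a logarithm is needed in his out-of-sample bounds.

### 4.3 Dependence on strong convexity

We now drop all bounds on $A^*$ and identify the source of the logarithm.

**Theorem 4.** *Let $0<T\le1$ and $\kappa\ge1$.*

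*(a) Let $|\cdot|_0$ be a seminorm given by a positive semidefinite quadratic form. There is a prior, depending only on $|\cdot|_0,\kappa,T,d_{\max}$, such that*
$$
\mathrm E\int\|B-A^*\|_n^2\,\Pi(\mathrm dB\mid Y)\le C\,\frac{dM}{n}\,(1+T\log\kappa)
$$
*for all $d\le d_{\max}$, all $A^*\in\mathcal K_d$, and all designs with $|A|_0^2\le n\|A\|_n^2\le\kappa|A|_0^2$ on $\mathcal K_{2d_{\max}}$.*

*(b) Let $1\le d\le M^{K-1}$. Every prior satisfies*
$$
\sup_{\mathcal X_\kappa}\ \sup_{A^*\in\mathcal K_d}\mathrm E\|\hat A-A^*\|_n^2\ \ge\ \frac cn\Big\{dM+T\min(dM\log\kappa,\ p)\Big\}.
$$

Part (b) is proved in Appendix B and part (a) in Appendix D. For $dM\log\kappa\le p$, the best rate of a prior on $\mathcal X_\kappa$ is therefore
$$
\frac{dM}{n}\,(1+T\log\kappa).
$$
In this range, a temperature $T=O(1/\log\kappa)$ is necessary and sufficient for the minimax rate. For $T=1$ and larger $\kappa$, the lower bound has the order $p/n$ of ordinary least squares.

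Taking $|\cdot|_0=\sqrt n\|\cdot\|_n$ and $\kappa=1$ in (a) shows that a prior adapted to the design attains $dM/n$. This needs no condition on the design or on the size of the factors.

The proof of (b) uses only that the model contains many orthogonal subspaces. For $k$-sparse vectors in $\mathbb R^p$, $k\ge2$, it gives the lower bound $c\min(k\log\kappa,p)/n$ for the ordinary posterior mean of every prior.

Finally, we compare with convex regularization. Let $f$ be a convex function with values in $(-\infty,\infty]$, chosen before the design. Let $\lambda>0$ be an arbitrary function of the design. Let $\hat A_f$ minimize $\frac12\sum_i(Y_i-\langle A,X_i\rangle)^2+\lambda f(A)$, and assume that a minimizer exists.

**Theorem 5.** *For all such $f$ and $\lambda$, the following hold.*

*(a) If $2d\le M^{K-1}$, some design in $\mathcal X_\kappa$ and some $A^*\in\mathcal K_d$ give*
$$
\mathrm E\|\hat A_f-A^*\|_n^2\ge c\,\frac{\min(\kappa\,dM,\ p)}{n}.
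$$

*(b) Under Assumption 2 and for large $M$, some completion design and some $A^*\in\mathcal A_d$ give*
$$
\mathrm E\|\hat A_f-A^*\|_n^2\ge c\,M^{\delta/4}\,\frac{dM}{n}.
$$

The proof is given in Appendix C. No assumption is made on the cost of computing $f$.

## 5 Related works

The closest work is Suzuki (2014), whose model and prior we use. The case $T=1$ of Theorem 2 is essentially his in-sample theorem. For matrices, Alquier (2013), Mai and Alquier (2015) and Alquier and Ridgway (2020) obtained rates with logarithmic factors for tempered posteriors. Theorems 1 and 3 show that, under general sampling, no change of prior or of a fixed temperature eliminates such factors.

On the positive side, Gao, van der Vaart and Zhou (2020) obtained exact minimax rates in structured linear models, using priors built from the design. Theorem 4(b) shows that some use of the design is necessary. Our upper bounds use standard tools: priors on nets (Ghosal, Ghosh and van der Vaart, 2000), Warren's (1968) bound, and the random separation argument of Dudley (1978). Related covering bounds for CP tensors appear in Zhang and Kileel (2023). The main contribution of this paper is the lower bounds.

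Lower bounds for particular families of priors were given by Castillo (2008) for Gaussian processes, and by Castillo, Schmidt-Hieber and van der Vaart (2015) for the Laplace prior. Robins and Ritov (1997) showed, in a semiparametric model, that all methods which ignore the sampling probabilities can fail. The separation here is different, because rank-penalized least squares also uses only the likelihood and is minimax.

For convex methods, Salakhutdinov and Srebro (2010) showed that uneven sampling harms the trace norm, and Mu et al. (2014) proved that sums of trace norms are suboptimal. Zhang, Wainwright and Jordan (2017) proved slow rates for coordinate-separable penalties. The proof of Theorem 5 compares two effects that Bellec (2018) calls the noise barrier and the large signal bias. We compare them across two designs, which lets us treat every convex function.

Our constructions borrow three further ideas. Rank-three sign patterns with small discrepancy were found by Hatami, Hosseini and Lovett (2020), and Lemma 4 is a large deviation variant of that phenomenon. Designs with one hidden weak direction were used for computational lower bounds by Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). Step 1 of Appendix B is a discrete form of the link between relative entropy and mismatched estimation (Verdú, 2010).

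## 6 Conclusion and discussions

We determined the best convergence rate of a Bayesian low-rank tensor estimator whose prior is chosen before the design. The logarithmic factor is unavoidable, and the Gaussian factor prior already attains the best order. The factor reflects the condition number of the design, on which a prior can depend logarithmically while a convex penalty must depend at least linearly.

Our results are statistical. We do not claim that these posteriors can be sampled in polynomial time, and there is evidence of a computational gap for $K\ge3$ (Barak and Moitra, 2016; Foster and Risteski, 2019). We have not optimized the constants, and the threshold $M_0$ from our proof is very large. Theorems 1 and 3 use repeated entries and rank at least three. Completion without repetition, and completion at ranks one and two, remain open.

## Appendix A. Proofs of Theorems 1 and 3

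We identify a design with the linear map $\mathbf XA=(\langle X_i,A\rangle)_i$, and write $Y=\mathbf XA+Z$ when the truth is $A$. The norm $\|\cdot\|$ is Euclidean. For a fixed prior and temperature, put
$$
\rho(\mathbf X,A)=\mathrm E\|\mathbf X(\hat A-A)\|^2 .
$$
The posterior is a function of $\mathbf X^\top\mathbf X$ and $\mathbf X^\top Y$, so $\rho$ depends on $\mathbf X$ only through $\mathbf X^\top\mathbf X$. In particular, $k$ observations of one entry may be replaced by a single row, scaled by $\sqrt k$. We write $(\mathbf X_0;\mathbf G)$ for the design $\mathbf X_0$ with the rows of $\mathbf G$ appended.

### A.1 Two lemmas on arbitrary posteriors

The first lemma says that an accurate posterior mean forces a concentrated posterior.

**Lemma 2.** *If $\mathbf G$ consists of $q$ of the rows of $\mathbf X$, and $\rho=\rho(\mathbf X,A)$, then*
$$
\mathrm E\int\|\mathbf G(B-A)\|^2\,\Pi(\mathrm dB\mid Y)\le\rho+T\sqrt{q\rho}.
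$$

*Proof.* We may assume $\rho<\infty$. Let $\theta=\mathbf XA$ and $\hat\theta=\mathbf X\hat A$. Differentiation gives
$$
T\,\partial\hat\theta_i/\partial Y_i=\operatorname{Var}\big((\mathbf XB)_i\mid Y\big)\ge0 .
$$
Stein's identity applies because $\hat\theta_i$ is square integrable and monotone in $Y_i$. So the expected posterior variance is $T\,\mathrm E[Z_i(\hat\theta_i-\theta_i)]$. Sum over the $q$ rows, use the Cauchy–Schwarz inequality, and add the squared error of the mean. ∎

Now fix a design $\mathbf X_0$ with noise $Z$. Let $\Pi_Z$ be its posterior when the truth is zero. Let $\omega$ be a random variable, independent of all noise, that determines a tensor $A$, a design $\mathbf G$ with $q$ rows, and a set $\mathcal G$ of tensors. With $Z'$ the noise of $\mathbf G$, define
$$
\Lambda(B)=\exp\Big\{\frac{\langle Z',\mathbf G(B-A)\rangle-\frac12\|\mathbf G(B-A)\|^2}{T}\Big\},
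\qquad
\Gamma=\mathrm E\Big[-2\log\int\Lambda^{1/2}\,\mathrm d\Pi_Z\Big]_+ .
$$

**Lemma 3.** *Suppose that, for some numbers $a,H>0$:*

1. *$\|\mathbf X_0A\|\le a$, and $\|\mathbf G(B-A)\|\le a$ for all $B\in\mathcal G$;*
2. *$\mathrm P_\omega(B\in\mathcal G)\le e^{-H}$ for each fixed tensor $B$;*
3. *$\mathrm E_\omega\,\rho(\mathbf X_0,zA)\le a^2$ for $z=2$ and $z=-1$.*

*Then, under the design $(\mathbf X_0;\mathbf G)$ and the truth $A$,*
$$
\mathrm E\,\Pi(\mathcal G\mid Y)\le e^{-H/4}+\frac4H\Big(\frac{5a^2+a\sqrt q}{T}+\Gamma\Big).
$$

*Proof.* Put $u(B)=\langle\mathbf X_0A,\mathbf X_0B\rangle/T$ and $\varphi(z)=\log\int e^{zu}\,\mathrm d\Pi_Z$. The posterior is proportional to $e^u\Lambda\,\Pi_Z$. Two uses of the Cauchy–Schwarz inequality give
$$
\int_{\mathcal G}e^u\Lambda\,\mathrm d\Pi_Z\le e^{a\|Z'\|/T}\,\Pi_Z(\mathcal G)^{1/2}e^{\varphi(2)/2},
\qquad
\int e^u\Lambda\,\mathrm d\Pi_Z\ge e^{-\varphi(-1)}\Big(\int\Lambda^{1/2}\,\mathrm d\Pi_Z\Big)^2 .
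$$
Hence $\Pi(\mathcal G\mid Y)\le\Pi_Z(\mathcal G)^{1/2}e^{\Psi}$, where
$$
\Psi=\frac{a\|Z'\|}{T}+\frac12\varphi(2)_++\varphi(-1)_++\Big[-2\log\int\Lambda^{1/2}\,\mathrm d\Pi_Z\Big]_+ .
$$

After normalization, $e^{zu}\Pi_Z$ is the posterior for the design $\mathbf X_0$ and the truth $zA$. Let $\hat A_z$ be its mean. Since $\varphi$ is convex and $\varphi(0)=0$,
$$
\varphi(z)\le z\varphi'(z)\le\frac{z^2a^2+|z|\,a\,\|\mathbf X_0(\hat A_z-zA)\|}{T}.
$$
By condition 3, $\mathrm E\Psi\le(5a^2+a\sqrt q)/T+\Gamma$.

Since $\omega$ is independent of $Z$, condition 2 gives $\mathrm E\,\Pi_Z(\mathcal G)^{1/2}\le e^{-H/2}$. The event $\{\Psi\le H/4\}$ therefore contributes at most $e^{-H/4}$. Markov's inequality bounds the probability of its complement. ∎

### A.2 A sign pattern of rank three

Let $Q$ be a large integer and $t=\lfloor\log Q\rfloor$. A *cell* is a copy of the grid $[Q]\times[4Q^4]$.

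In a cell, draw $\alpha\in[Q^3]$ and $\beta\in Q^4+[Q^4]$ uniformly. Draw $t$ triples $(x,\eta,b)$ uniformly from $[Q]\times[Q^2]\times\{\pm1\}$. All draws are independent. Each triple *marks* the grid point $(x,y)$ with the sign $b$, where
$$
y=\alpha x+\beta+2bQ^2+\eta .
$$
Marks are counted with multiplicity. At each mark,
$$
1\le b\,(y-\alpha x-\beta)/Q^2\le3. \tag{1}
$$
On the whole cell, $|y-\alpha x-\beta|\le3Q^4$.

**Lemma 4.** *Take $N$ independent cells and put $q=Nt$. For any fixed $\pm1$ coloring of their points, the probability that color and sign agree on at least $3q/4$ marks is at most $e^{-q/32}$.*

*Proof.* Consider one cell, with coloring $\chi$, and let $\phi=\mathrm E[b\chi(x,y)\mid\alpha,\beta]$. For two marks in the cell,
$$
\mathrm E\phi^2=\mathrm E[bb'\chi(x,y)\chi(x',y')].
$$
Condition on $x,x',b,\eta$ with $x\ne x'$. Write $4Q^2=k(x'-x)+r$, with integers $0\le r<Q$ and $|k|\le4Q^2$. The translation
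$$
(\alpha,\beta,\eta')\mapsto(\alpha+k,\ \beta-kx,\ \eta'+r)
$$
fixes $y$ and adds $4Q^2$ to $y'$. This has the same effect as changing $b'$ from $-1$ to $1$. It changes the uniform law of $(\alpha,\beta,\eta')$ by at most $4/Q+4/Q+1/Q$ in total variation. So the conditional expectation is at most $9/Q$ in absolute value. Adding the case $x=x'$ gives $\mathrm E\phi^2\le10/Q$, and hence $\mathrm P(|\phi|>1/8)\le640/Q$.

Let $\Sigma$ be the sum of $b\chi(x,y)$ over the marks of the cell. We have $\cosh\frac12+\phi\sinh\frac12\le\min(e^{1/8+|\phi|/2},e^{1/2})$. Thus, for large $Q$,
$$
\mathrm Ee^{\Sigma/2}=\mathrm E\big(\cosh\tfrac12+\phi\sinh\tfrac12\big)^t\le e^{3t/16}+\frac{640}{Q}e^{t/2}\le e^{7t/32}.
$$
On the event in the lemma, the $N$ independent sums add up to at least $q/2$. Its probability is at most $e^{-q/4+7q/32}$. ∎

### A.3 Proof of Theorem 1

*Step 1 (the designs).* Set
$$
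Q=\lfloor M^{\delta/40}\rfloor,\quad s=Q^9,\quad L=Q^{24},\quad d_0=\lfloor d/3\rfloor,\quad N=Md_0,\quad q=Nt .
$$
For large $M$ we have $4Q^5d_0L\le M$. So we can choose distinct indices $j(\ell,r,x,y)\in[M]$ for $\ell\in[L]$, $r\in[d_0]$ and $(x,y)$ in the grid. Let $S$ be the set of entries
$$
\big(i,\ j(\ell,r,x,y),\ r,\dots,r\big),\qquad i\in[M],
$$
where the trailing indices are absent if $K=2$. Then $S$ consists of $L$ groups, indexed by $\ell$. Each group consists of $N$ cells, indexed by $(i,r)$. We have $|S|=4Q^5NL\ge sq$. Put $m=\lfloor n/(4|S|)\rfloor$. Assumption 2 gives $m\ge dM^{\delta/4}$ for large $M$.

Let $\omega$ select one group uniformly and perform the draws of Section A.2 in its cells. This gives $q$ marks. Fix any counts, not depending on $\omega$, with
$$
m\le n_j\le4m\quad(j\in S),\qquad sm\le n'_e\le4sm\quad(e\in[q]). \tag{2}
$$
The design $\mathbf X_0$ observes the entry $j\in S$ exactly $n_j$ times. The design $\mathbf G$ observes the $e$-th marked entry $n_e'$ times. After merging repetitions, we regard them as having $|S|$ and $q$ rows.

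*Step 2 (the truth).* Let $\varepsilon=10^{-3}\min(T,1)$ and $\tau=\varepsilon/\sqrt{sm}$. On the cell $(i,r)$ of the selected group, set
$$
A=\tau\,(y-\alpha_{ir}x-\beta_{ir})/Q^2,
$$
and set $A=0$ elsewhere.

We check that $2A\in\mathcal A_d$, using three components for each $r\in[d_0]$.

- In mode 1, column $i$ has the entries $d^{-1/2}\big(1,\ \alpha_{ir}/Q^3,\ \beta_{ir}/(2Q^4)\big)$ in these components.
- In each mode $k\ge3$, column $r$ has the entries $3^{-1/2}(1,1,1)$.
- In mode 2, column $j(\ell,r,x,y)$ of the selected group has the entries $2\cdot3^{(K-2)/2}\tau Q^2\sqrt d\,\big(y/Q^4,\ -x/Q,\ -2\big)$.

All other factor entries are zero. The columns in mode 2 have norm $O(Q^{-5/2})$, and the others have norm at most one. So $0,A,-A,2A\in\mathcal A_d$ for large $M$.

Put $a^2=\varepsilon^2q$. By (1) and (2), for large $M$,
$$
\|\mathbf X_0A\|^2\le4m\cdot4Q^5N\cdot9Q^4\tau^2=144\varepsilon^2N\le a^2,
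\qquad
\|\mathbf GA\|^2\le36a^2 .
$$
We will prove that, for some $c_T>0$ depending only on $T$,
$$
\bar\rho:=\rho(\mathbf X_0,0)+\mathrm E_\omega\Big[\rho(\mathbf X_0,2A)+\rho(\mathbf X_0,-A)+\rho\big((\mathbf X_0;\mathbf G),A\big)\Big]\ \ge\ c_T\,q. \tag{3}
$$
We may assume $\bar\rho\le a^2$.

*Step 3 (the posterior at zero is concentrated).* Since $\bar\rho\le q\le|S|$, Lemma 2 gives
$$
\mathrm E\int\|\mathbf X_0B\|^2\,\mathrm d\Pi_Z\le(1+T)\sqrt{q|S|}.
$$
Each entry is marked at most $t$ times, and only if its group is selected. Therefore
$$
\mathrm E\int\|\mathbf GB\|^2\,\mathrm d\Pi_Z\le\frac{4st}{L}(1+T)\sqrt{q|S|}\le8(1+T)\,tQ^{-1/2}q\le a^2
$$
for large $M$. It follows that $v:=\mathrm E\int\|\mathbf G(B-A)\|^2\,\mathrm d\Pi_Z\le49a^2$. By Jensen's inequality and the independence of $Z'$ from $(Z,\omega)$,
$$
\Gamma\le\frac{v/2+\sqrt v}{T}\le\frac{49a^2+1}{T}.
$$

*Step 4 (the posterior misses the truth).* Let $\mathcal G=\{B:\|\mathbf G(B-A)\|^2\le a^2/4\}$. Color each entry by the sign of $B$, counting zero as positive. By (1), each mark whose sign differs from its color contributes at least $sm\tau^2=\varepsilon^2$ to $\|\mathbf G(B-A)\|^2$. So $B\in\mathcal G$ allows at most $q/4$ disagreements. By Lemma 4, Lemma 3 applies with $H=q/32$. It gives
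$$
\mathrm E\,\Pi(\mathcal G\mid Y)\le e^{-q/128}+\frac{128}{T}\Big(54\varepsilon^2+\varepsilon+\frac1q\Big)\le\frac12
$$
for large $M$. Now apply Lemma 2 to the rows of $\mathbf G$ and average over $\omega$:
$$
\frac{\varepsilon^2q}{8}\le\mathrm E\int\|\mathbf G(B-A)\|^2\,\Pi(\mathrm dB\mid Y)\le\bar\rho+T\sqrt{q\bar\rho}.
$$
This proves (3).

*Step 5 (conclusion).* Take $n_j=m$ and $n'_e=sm$. All designs in (3) use at most $2m|S|\le n$ observations, so they are completion designs after adding zero inputs. One of the risks in (3) is at least $c_Tq/4$ for some $\omega$. Finally, Assumption 2 gives $q\ge c\,\delta^2dM\log n$. ∎

### A.4 Proof of Theorem 3

Draw $n$ independent labels, independently of $\omega$. Each $j\in S$ has probability $2m/n$. Each $e\in[q]$ has probability $2sm/n$. A null label has the remaining probability, which is nonnegative because $2m(|S|+sq)\le n$.

Let $P_\omega$ be the law of the input obtained by mapping $j$ to its indicator, $e$ to the indicator of the $e$-th mark, and the null label to zero. Define $P_0$ in the same way, but map each $e$ to zero.

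By Chernoff's bound, the label counts satisfy (2) with probability at least $1-2(|S|+q)e^{-m/4}\ge1/2$. Condition on such counts. For every tensor $B$,
$$
n\|B\|_{L_2(P_0)}^2\ge\tfrac12\|\mathbf X_0B\|^2,
\qquad
n\|B\|^2_{L_2(P_\omega)}\ge\tfrac12\|(\mathbf X_0;\mathbf G)B\|^2 .
$$
The counts are independent of $\omega$, and $A$ does not depend on them, so (3) applies. Averaged over $\omega$, the out-of-sample risks at $(P_0,0)$, $(P_0,2A)$, $(P_0,-A)$ and $(P_\omega,A)$ therefore sum to at least $c_Tq/(4n)$. ∎

## Appendix B. Proof of Theorem 4(b)

Suppose the model contains mutually orthogonal subspaces $V_1,\dots,V_L$ of dimension $D\ge2$. Let $\rho^*$ be the supremum of $\rho$ over the model and over $\mathcal X_\kappa$. Put $J=\lfloor\log_2\kappa\rfloor$ and $\varepsilon=10^{-3}$. We show that
$$
\rho^*\ge\max\{D,\ \varepsilon^2TD\min(J,L)\}. \tag{4}
$$
A tensor supported on $d$ mode-1 fibers lies in $\mathcal K_d$. So (4), with $D=dM$ and $L=\lfloor M^{K-1}/d\rfloor$, proves the theorem.

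The bound $\rho^*\ge D$ is the minimax risk for a normal mean in $V_1$. It implies (4) if $TJ<1/\varepsilon$. We therefore assume $TJ\ge1/\varepsilon$ and, for a contradiction, $\rho^*\le\varepsilon^2TD\min(J,L)$.

*Step 1 (a subspace on which the prior favors zero).* Define
$$
F(\mathbf X)=-\mathrm E\log\int\exp\Big\{\frac{\langle Z,\mathbf XB\rangle-\frac12\|\mathbf XB\|^2}{T}\Big\}\Pi(\mathrm dB).
$$
This depends only on $\mathbf X^\top\mathbf X$. It is finite: the integrand is at most $e^{\|Z\|^2/2T}$, and Jensen's inequality on a bounded set of positive mass gives an upper bound on $F$. If $\Pi_Z$ is the posterior for $\mathbf X$ at the truth zero, then
$$
F(\mathbf X;\mathbf G)-F(\mathbf X)
=-\mathrm E\log\int e^{(\langle Z',\mathbf GB\rangle-\frac12\|\mathbf GB\|^2)/T}\,\mathrm d\Pi_Z
\le\frac1{2T}\,\mathrm E\int\|\mathbf GB\|^2\,\mathrm d\Pi_Z. \tag{5}
$$

Consider Gram matrices with eigenvalue $w_\ell$ on $V_\ell$ and eigenvalue one on the complement. Doubling all the $w_\ell$ appends a copy of $LD$ rows. By (5) and Lemma 2, this increases $F$ by at most
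$$
\frac{\rho^*+T\sqrt{LD\rho^*}}{2T}\le\varepsilon LD .
$$
Thus raising all the $w_\ell$ from $1$ to $2^J$ increases $F$ by at most $\varepsilon JLD$.

Now make the same change one subspace at a time. Some step increases $F$ by at most $\varepsilon JD$. Let $\mathbf X_0$ be the design before that step, and let $V$ be the subspace concerned. Write $B_V$ for the projection of $B$ on $V$, and put $s=2^J-1$. For a standard Gaussian vector $Z''$ in $V$, define
$$
\tilde\Lambda(B)=\exp\{-\|Z''-\sqrt sB_V\|^2/2T\}\le1 .
$$
The identity in (5) gives
$$
-\mathrm E\log\int\tilde\Lambda\,\mathrm d\Pi_Z\le\frac D{2T}+\varepsilon JD. \tag{6}
$$

*Step 2 (a hidden weak direction).* Let $\omega$ be uniform on the unit sphere of $V$. Put $a^2=\varepsilon TJD$ and $A=a\omega$. Let the $D-1$ rows of $\mathbf G$ be $\sqrt s$ times an orthonormal basis of $V\cap\omega^\perp$. Then $\mathbf GA=0$ and $\|\mathbf X_0A\|=a$. The Gram matrix of $(\mathbf X_0;\mathbf G)$ has its eigenvalues in $[1,\kappa]$.

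Take $Z'$ to be the coordinates of $Z''$ in this basis. Then $\Lambda\ge\tilde\Lambda$, so $\Lambda^{1/2}\ge\tilde\Lambda$. By (6),
$$
\Gamma\le D/T+2\varepsilon JD\le3\varepsilon JD .
$$

Let $\mathcal G=\{B:\|B_V-A\|^2+\|\mathbf GB\|^2\le a^2/4\}$. If $B\in\mathcal G$, then $\|B_V\|\ge a/2$, and the angle $\vartheta$ between $B_V$ and $\omega$ satisfies $\sin^2\vartheta\le1/s$. For fixed $B_V\neq0$, the density of $\sin^2\vartheta$ is proportional to $x^{(D-3)/2}(1-x)^{-1/2}$. The second factor is increasing, so
$$
\mathrm P_\omega(B\in\mathcal G)\le s^{-(D-1)/2}\le e^{-JD/8}.
$$

*Step 3 (conclusion).* We have $\rho^*\le a^2$ and $a\sqrt D/T\le\varepsilon JD$. Lemma 3, with $H=JD/8$, gives
$$
\mathrm E\,\Pi(\mathcal G\mid Y)\le e^{-JD/32}+288\varepsilon\le\tfrac12 .
$$
Apply Lemma 2 to the $2D-1$ rows that appear in the definition of $\mathcal G$. Since $\rho^*\ge D$ and $T\le1$,
$$
\frac{\varepsilon TJD}{8}\le\rho^*+T\sqrt{2D\rho^*}\le3\rho^*\le3\varepsilon^2TJD .
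$$
This is a contradiction. ∎

## Appendix C. Proof of Theorem 5

Let $S$ be a set of $q$ entries that contains $L\ge2$ disjoint blocks of $D$ entries each. The design $\mathbf X_\ell$ has a diagonal Gram matrix $W_\ell$. Its weights are one on block $\ell$, $\kappa$ on the rest of $S$, and zero outside $S$. Let $\lambda_\ell$ be its tuning parameter. We consider truths supported on one block, with entries bounded by $\tau=q/D$.

We claim that one of these problems has unnormalized risk larger than
$$
\rho=\varepsilon^2D\min(\kappa,L-1),\qquad\varepsilon=1/13 .
$$
Suppose not. Choose $k$ so that $\lambda_k$ is smallest. Let $\hat A$ be the estimate for the design $\mathbf X_k$, the truth zero and noise $Z\in\mathbb R^S$. Put $\Delta=W_k^{1/2}\hat A$. There is a block $\ell\ne k$ on which $\mathrm E\|\Delta_\ell\|^2\le\rho/(L-1)\le\varepsilon^2D$.

Let $A=\tau\operatorname{sign}(Z_\ell)$ on that block, and $A=0$ elsewhere. Let $\hat A'$ be the estimate for the design $\mathbf X_\ell$, the truth $A$ and independent noise $Z'$. Put $\Delta'=W_\ell^{1/2}(\hat A'-A)$. The optimality conditions are
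$$
g=W_k^{1/2}(Z-\Delta)\in\lambda_k\,\partial f(\hat A),
\qquad
g'=W_\ell^{1/2}(Z'-\Delta')\in\lambda_\ell\,\partial f(\hat A').
$$
With $\theta=\lambda_k/\lambda_\ell\le1$, monotonicity of $\partial f$ gives
$$
\langle g-\theta g',\ \hat A'-\hat A\rangle\le0. \tag{7}
$$

On the other hand,
$$
\mathrm E\langle g,A\rangle\ge\sqrt\kappa\,\tau D\big(\sqrt{2/\pi}-\varepsilon\big),
\qquad
|\mathrm E\langle g',A\rangle|=|\mathrm E\langle\Delta'_\ell,A\rangle|\le\varepsilon\sqrt\kappa\,\tau D .
$$
The vectors $g,g'$ vanish outside $S$, and each has root mean square norm at most $2\sqrt{\kappa q}$. On $S$, the remainder $\hat A'-A-\hat A$ has root mean square norm at most $2\sqrt\rho\le2\varepsilon\sqrt q$. Since $\tau D=q$, the expectation of the left side of (7) is at least
$$
\sqrt\kappa\,q\,\big(\sqrt{2/\pi}-10\varepsilon\big)>0 .
$$
This contradiction proves the claim.

For (a), let $S$ contain all entries, let each block consist of $d$ mode-1 fibers, and take $L=\lfloor M^{K-1}/d\rfloor$.

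For (b), take $\kappa=L=\lfloor M^{\delta/4}\rfloor$. Let $S$ consist of the fibers $(\cdot,j,\dots,j)$ for $j\le Ld$, with $d$ fibers in each block. Then $\tau=L$. Multiply all weights by $m=dL^2$ and divide all truths by $\sqrt m$. This only rescales the argument of $f$. The designs now use at most $m\kappa q=L^4d^2M\le n$ observations. The truths have entries bounded by $d^{-1/2}$ on $d$ such fibers, so they lie in $\mathcal A_d$. ∎

## Appendix D. Proofs of the upper bounds

Let $h=C_0M$ and $\zeta$ be as in Lemma 6 below. We fix $\xi_0=e^{-2C_0/K}$, so that $\xi^{jKM}=e^{-2hj/T}$. For $A^*\in\mathcal K_d$, write
$$
\Delta=\mathbf X(B-A^*),\qquad\psi(B)=\tfrac12\|\Delta\|^2-\langle Z,\Delta\rangle .
$$
Lemma 6 gives
$$
\psi(B)\ge\tfrac14\|\Delta\|^2-h(j+d)-\zeta\qquad(B\in\mathcal K_j). \tag{8}
$$

### D.1 Proofs of Lemma 1 and Proposition 1

Choose $j\ge1$ and $\tilde A\in\mathcal K_j$ that minimize $\frac12\|Y-\mathbf X\tilde A\|^2+hj$ to within one. Countable dense subsets give a measurable choice. Comparison with $A^*$ and (8) yield
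$$
\|\mathbf X(\tilde A-A^*)\|^2\le4(2hd+\zeta+1).
$$
This proves Lemma 1.

For Proposition 1, first draw $A^*$ from the prior. We have $\pi(j)\le e^{-2h(j-1)}$ and $\mathrm Ee^{\zeta/8}\le2$. Hence
$$
\mathrm E\exp\{\|\mathbf X(\tilde A-A^*)\|^2/32\}\le Ce^{h/4}.
$$
A posterior draw $B$ has the same joint law with $Y$ as $A^*$. By the triangle and Cauchy–Schwarz inequalities,
$$
\mathrm E\exp\{\|\mathbf X(B-A^*)\|^2/128\}\le Ce^{h/4}.
$$
Replacing the law of the true factors by $\nu$ costs relative entropy $\mathrm{KL}(\nu\|\pi(\cdot\mid d))-\log\pi(d)$, and $-\log\pi(d)\le2hd$. The Donsker–Varadhan inequality completes the proof. ∎

### D.2 A general bound

Let the prior be proportional to $\mu=\sum_j\mu_j$, where $\mu_j$ is carried by $\mathcal K_j$. Suppose that
$$
\sum_je^{hj/T}\int e^{-\|\Delta\|^2/8T}\,\mathrm d\mu_j\le1. \tag{9}
$$
By (8),
$$
\int e^{\|\Delta\|^2/8T}\,\Pi(\mathrm dB\mid Y)\le\frac{e^{(hd+\zeta)/T}}{\int e^{-\psi/T}\,\mathrm d\mu}.
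$$
Take logarithms. Apply Jensen's inequality on the left, and in the denominator restricted to $\{\|\Delta\|\le r\}$. This gives, for every $r>0$,
$$
\mathrm E\int\|\Delta\|^2\,\Pi(\mathrm dB\mid Y)\le8\Big\{hd+4+\frac{r^2}2-T\log\mu(\|\Delta\|\le r)\Big\}. \tag{10}
$$

### D.3 Proof of Theorem 2

Here $\mu_j$ has total mass $e^{-2hj/T}$, so (9) holds. Put $\eta=1/(2K\sqrt n)$. If every factor column is within $\eta$ of its true value, each entry of $B-A^*$ is at most $(1+\eta)^K-1\le n^{-1/2}$ in absolute value. Assumption 1 then gives $\|\Delta\|\le1$.

For $u\sim N(0,I_d/d)$ and $\|u^*\|\le1$, symmetry of the ball gives
$$
\mathrm P(\|u-u^*\|\le\eta)\ge e^{-d/2}\,\mathrm P(\|u\|\le\eta)\ge e^{-d/2}(\eta/3)^d .
$$
There are $KM$ independent columns. Hence
$$
-T\log\mu(\|\Delta\|\le1)\le2hd+TKdM\big\{\tfrac12+\log(6K\sqrt n)\big\}.
$$
Insert this in (10). ∎

### D.4 Proof of Theorem 4(a)

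Let $D_j=KjM$. For $j\le d_{\max}$, let $\mathcal N_j$ be a maximal $\sqrt{D_j/\kappa}$-separated subset of $\mathcal K_j$ for $|\cdot|_0$. By Lemma 5, for every tensor $A$,
$$
\sum_{B\in\mathcal N_j}e^{4-|B-A|_0^2/16}
\le e^4\sum_{i\ge0}\big(164K(i+1)\sqrt\kappa\big)^{2D_j}e^{-i^2D_j/16}
\le(C_1\kappa)^{D_j}, \tag{11}
$$
where $C_1$ depends only on $K$. Let the prior be proportional to
$$
\sum_{j\le d_{\max}}w_j\sum_{B\in\mathcal N_j}e^{-|B|_0}\delta_B,
\qquad w_j=e^{-2hj/T}(C_1\kappa)^{-D_j}.
$$
This measure is finite by Lemma 5. Let $\mu$ be this measure multiplied by $e^{|A^*|_0}$.

With $x=|B-A^*|_0\le\|\Delta\|$, we have
$$
|A^*|_0-|B|_0-\frac{\|\Delta\|^2}{8T}\le x-\frac{x^2}8\le4-\frac{x^2}{16}.
$$
So (11) implies (9). By maximality, some $B\in\mathcal N_d$ has $|B-A^*|_0\le\sqrt{D_d/\kappa}$. It satisfies $\|\Delta\|\le\sqrt{D_d}$ and $\mu(\{B\})\ge w_de^{-\sqrt{D_d}}$. Now (10) with $r=\sqrt{D_d}$ gives the result. ∎

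## Appendix E. Auxiliary lemmas

We use Warren's (1968) theorem: $k\ge D$ real polynomials of degree at most $K$ in $D$ variables take at most $(4eKk/D)^D$ sign patterns in $\{\pm1\}^k$.

**Lemma 5.** *Let $\mathbf X$ be any linear map into a Euclidean space, let $D=KjM$, and let $0<\epsilon\le1$. A ball of radius $r$ contains at most $(164K/\epsilon)^{2D}$ points of $\mathbf X\mathcal K_j$ with mutual distances at least $\epsilon r$.*

*Proof.* Translate and rescale to the unit ball. The coordinates remain polynomials of degree at most $K$ in the $D$ factor entries. Suppose there are $N$ such points. We may assume $\log N\ge D$.

For standard Gaussian $(g_0,g)$, the signs of $g_0+\langle g,x\rangle$ and $g_0+\langle g,x'\rangle$ differ with probability $\vartheta/\pi$. Here $\vartheta$ is the angle between $(1,x)$ and $(1,x')$, and $\sin\vartheta\ge\|x-x'\|/2$. So the probability is at least $\epsilon/7$.

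By a union bound, some $k=\lceil14\epsilon^{-1}\log N\rceil$ affine functions give the points distinct sign patterns without zeros. With $z=D^{-1}\log N$, Warren's theorem gives
$$
z\le\log(60eK/\epsilon)+\log z\le\log(164K/\epsilon)+z/2 .
$$
This is the assertion. ∎

**Lemma 6.** *There is $C_0\ge4$, depending only on $K$, with the following property. For every design there is a random variable $\zeta\ge0$, with $\mathrm P(\zeta>x)\le e^{-x/4}$ for $x\geq 0$, such that*
$$
\langle Z,\mathbf XB\rangle\le\tfrac14\|\mathbf XB\|^2+C_0jM+\zeta\qquad\text{for all }j\ge1,\ B\in\mathcal K_j .
$$

*Proof.* Let $G_j=\sup\{\langle Z,\theta\rangle:\theta\in\mathbf X\mathcal K_j,\ \|\theta\|\le1\}$. Lemma 5 and Dudley's entropy integral give $\mathrm EG_j\le C\sqrt{jM}$. Choose $C_0$ so that $C_0jM\ge2(\mathrm EG_j)^2+4j$. Gaussian concentration gives
$$
\mathrm P(G_j^2>C_0jM+x)\le e^{-j-x/4}.
$$
Take $\zeta=\sup_j(G_j^2-C_0jM)_+$ and sum over $j$. Since $\mathcal K_j$ is a cone,
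$$
\langle Z,\mathbf XB\rangle\le G_j\|\mathbf XB\|\le\tfrac14\|\mathbf XB\|^2+G_j^2 .
$$
This proves the lemma. ∎
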